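# Nearly Sharp Limits on the Accuracy of Gradients Computed from Compressed States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muthukumar, Kouri, and Udell compute gradients for dynamic optimization from a sketch of the $M\times N$ state trajectory of size $\mathcal O(r(M+N))$. They bound the gradient error by a multiple of the rank-$r$ tail energy $\tau$. This paper shows how far that bound can be lowered. We consider semilinear time-stepping schemes with a nonexpansive linear part, unit bounds on the first two derivatives, a bound $H$ on the third, $m\le M$ controls per step, and $\tau\le1$ in the time-averaged norm. One state solve and the same order of expected storage yield an unbiased gradient with root-mean-square error
$$\mathcal O\Big(\tau r^{-1/2}\big(\sqrt{m/M}+\min\{1,H\tau\}\big)\Big).$$
Conversely, let $w$ be the word length, and suppose that $Cwr\le N\le M$ for an absolute constant $C$. Then no method that compresses only the state, and does not recompute it, improves this worst-case error by more than $\mathcal O(\sqrt w)$ with the same storage. The original sketch and all deterministic compressors have worst-case error at least of order $\tau$. When $m\ge M/3$, the second term is also a lower bound for every algorithm that makes one forward sweep, one backward sweep, and a subexponential number of function evaluations.

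**Key words.** dynamic optimization, adjoint equation, sketching, single-pass algorithm, memory lower bound

**AMS subject classifications.** 49M37, 65Y20, 68Q17, 68W20

## 1. Introduction

We study how accurately the gradient of a dynamic optimization problem can be computed when the state trajectory can be neither stored nor recomputed. Let $\delta=1/N$, and consider

$$
\begin{aligned}
&\text{minimize} && \delta\sum_{n=1}^N\Big(\psi_n(u_n)+\frac\alpha2\|z_n\|_2^2\Big)\\
&\text{subject to} && u_n=A_n\big(u_{n-1}+\delta\phi_{n-1}(u_{n-1})+\delta B_nz_n\big)+s_n,\quad n=1,\dots,N.
\end{aligned}\tag{1.1}
$$

Here $u_n\in\mathbb R^M$ is the state, $z_n\in\mathbb R^m$ is the control, and $s_n$ is a source term. We take $u_0=0$ and $\phi_0=0$, since $s_1$ can absorb an initial state. An implicit–explicit Euler discretization of a semilinear parabolic equation has this form, with $A_n=(I+\delta K_n)^{-1}$ for the discretized elliptic operator $K_n$.

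### 1.1. Memory versus accuracy

The adjoint method needs the states in reverse order. Checkpointing supplies them exactly by repeating time steps [10]. Lossy compression avoids the repetition at the price of an inexact gradient [7, 18].

Muthukumar, Kouri, and Udell [15] compress $U=[u_1\cdots u_N]$ with the randomized sketch of [17] and evaluate the adjoint at the reconstruction. Under Lipschitz and boundedness assumptions, their Corollary 4.3 bounds the expected gradient error by a constant times the distance from $U$ to the matrices of rank $r$. Their storage is essentially optimal for reconstructing $U$ [5]. That does not settle the question for the gradient, which depends on $U$ only through averages over time.

Several randomized methods exploit such averaging. They include randomized automatic differentiation [16], trace estimation for seismic inversion [13], and unbiased vector–Jacobian products [2]. The last of these minimizes variance within specified families of sketches. The analysis of compressed activations in [12] separates an unbiased linear error from a second-order bias. We know of no earlier result that determines the best gradient error in terms of storage and tail energy.

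### 1.2. The limits of state compression

Let $\tau\le1$ bound the rank-$r$ tail energy, and let $H\in[0,\infty]$ bound the third derivatives of $(\psi_n,\phi_n)$. Under the normalization of section 2, the relevant quantity is

$$
\mathcal E:=\frac{\tau}{\sqrt r}\Big(\sqrt{\frac mM}+\min\{1,H\tau\}\Big).\tag{1.2}
$$

| Regularity of $(\psi_n,\phi_n)$ | Worst-case error of the sketch in [15] | Order of $\mathcal E$ |
|---|---|---|
| bounded second derivatives ($H=\infty$) | $\Omega(\tau)$ | $\tau/\sqrt r$ |
| bounded third derivatives ($H=1$) | $\Omega(\tau)$ | $\tau\sqrt{m/(rM)}+\tau^2/\sqrt r$ |
| quadratic ($H=0$) | $\Omega(\tau)$ | $\tau\sqrt{m/(rM)}$ |

Theorem 4.1 attains error $\mathcal O(\mathcal E)$ with one state solve and expected storage $\mathcal O(r(M+N))$. For words of $w\ge\log_2(MN/\tau)$ bits and $Cwr\le N\le M$, Corollary 5.5 shows that every state-compression method with this storage has worst-case error $\Omega(\mathcal E/\sqrt w)$.

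Thus the rate in [15] improves by $\sqrt r$ without additional smoothness, and by $\sqrt{rM/m}$ for quadratic data. For smooth data and few controls, the error becomes quadratic in the tail energy. On sufficiently fine time grids, this quadratic term persists even with fixed bounds on the derivatives of every order (Theorem 5.4).

A method could also store information other than the state, such as Jacobians or forward sensitivities. Theorem 6.1 allows this. When $m\ge M/3$, the second term of (1.2) remains a lower bound, up to the word length, for all algorithms with one sweep in each direction and a subexponential number of evaluations.

The algorithm combines Frequent Directions [9], CountSketch [4], and the streaming thinning of a column sample used in [6]. It treats a main part deterministically and samples the remainder, as in Monte Carlo integration [3] and Hutch++ [14]. The use of independent unbiased Jacobians follows [16]. The lower bounds draw on the index problem [11], Bakhvalov's randomly signed bumps [3], and arguments that count correct guesses in the analysis of memory-hard functions [1, 8].

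### 1.3. Outline

Section 2 defines the problems and the two classes of methods. Section 3 describes the compression, and section 4 bounds the error of the resulting gradient. Sections 5 and 6 prove the lower bounds.

## 2. Problem formulation

We write $\|\cdot\|_2$ for the Euclidean and operator norms and $u[i]$ for the $i$th coordinate of $u$. For a matrix $X$ with $N$ columns, $\|X\|_\delta:=\sqrt\delta\,\|X\|_{\rm F}$ is the discrete $L^2(0,1)$ norm, with inner product $\langle\cdot,\cdot\rangle_\delta$. The tail energy is

$$\tau_{r+1}(U):=\min_{\operatorname{rank}X\le r}\|U-X\|_\delta .$$

This is the tail energy of [15] multiplied by $\sqrt\delta$. Throughout, $1\le m\le M$ and $1\le r\le N$. The letters $c$ and $C$ denote positive absolute constants, which may differ between statements.

### 2.1. Assumptions

Set $\phi_N=0$ and $\Phi_n:=(\psi_n,\phi_n):\mathbb R^M\to\mathbb R^{1+M}$, and let $J_n(u):=\Phi_n'(u)^\top$. An *instance* is a problem (1.1) together with a control $Z=[z_1\cdots z_N]$.

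**Assumption 1.** *Each $\Phi_n$ is twice continuously differentiable, and the following hold for all $n$ and all $u,u',v\in\mathbb R^M$:*

1. *$\|A_n\|_2\le1$ and $\|B_n\|_2\le1$, and $\|J_n(u_n)\|_2\le1$ along the trajectory.*
2. *$\|J_n'(u)[v]\|_2\le\|v\|_2$.*
3. *$\|J_n'(u)[v]-J_n'(u')[v]\|_2\le H\|u-u'\|_2\|v\|_2$. This condition is omitted if $H=\infty$.*

We denote the class of such instances by $\mathfrak P(H)$. The case $H=\infty$ is a normalized counterpart of the Lipschitz hypotheses in [15, Assumption 1]. The case $H=0$ covers linear-quadratic problems and quadratic nonlinearities that satisfy the stated bounds.

### 2.2. The adjoint recursion

Let $F(Z)$ be the objective after eliminating the state, and let $g=[g_1\cdots g_N]$ be its gradient with respect to $\langle\cdot,\cdot\rangle_\delta$. The chain rule gives

$$
\mu_{N+1}=0,\qquad \mu_n=A_n^\top\big(\mu_{n+1}+\delta J_n(u_n)(1,\mu_{n+1})\big),\qquad g_n=\alpha z_n+B_n^\top\mu_n,\tag{2.1}
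$$

where $(1,\mu)\in\mathbb R^{1+M}$ is a column vector. Assumption 1 implies that $\|(1,\mu_n)\|_2\le(1+\delta)^N\le3$. The *error* of a random estimate $\tilde g$ is $(\mathbf E\|\tilde g-g\|_\delta^2)^{1/2}$.

### 2.3. Two classes of methods

In both classes, computation is unrestricted, the parameters of the problem class are known, and a random string $\omega$ is available at no cost.

**Definition 2.1.** *A* state-compression method of size $S$ *consists of an encoder and a decoder. The encoder maps $(U,\omega)$ to a word of a prefix-free binary code, of expected length at most $S$ on each instance. The decoder computes $\tilde g$ from this word, $\omega$, $Z$, $\alpha$, and all of the $A_n$, $B_n$, and $\Phi_n$.*

The decoder thus knows everything in (2.1) except the states. It does not receive the sources, from which it could solve the state equation again. Once its numbers are written in bits, the fixed-rank method [15, Algorithm 4.3] has this form.

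**Definition 2.2.** *A* two-sweep algorithm *visits the time steps in the order $1,\dots,N,N,\dots,1$. At each visit to step $n$, it reads $A_n,B_n,s_n,z_n$ and may evaluate $\Phi_n$ and its derivatives at up to $Q$ adaptively chosen points. It carries $S$ bits from each visit to the next. At its second visit to step $n$, it emits $\tilde g_n$ to a write-only output.*

## 3. One-pass compression with residual sampling

We store a low-rank approximation, a short random projection of each state, and a few complete states, called snapshots. A state must be kept as a snapshot with probability at least proportional to its squared *final* residual. That residual is unknown when the state is generated, so the main task is to bound it in advance.

### 3.1. The low-rank factors

Let $k=2r$ and $U_t=[u_1\cdots u_t]$, and adopt the convention $0/0=0$. We run Frequent Directions [9] while keeping both factors, $Y_t\in\mathbb R^{M\times k}$ and $V_t\in\mathbb R^{t\times k}$. Initially $Y_0=0$, $V_0$ is empty, and $\Delta_0=0$.

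At step $t$, set $G_t=[Y_{t-1},u_t]$. Let $\theta_1\ge\dots\ge\theta_{k+1}$ be the eigenvalues of $G_t^\top G_t$, with orthonormal eigenvectors $o_i$. Let $O_t$ have the columns $(1-\theta_{k+1}/\theta_i)^{1/2}o_i$ for $i\le k$. The update is

$$
Y_t=G_tO_t,\qquad V_t=\operatorname{diag}(V_{t-1},1)\,O_t,\qquad \Delta_t=\Delta_{t-1}+\theta_{k+1}.\tag{3.1}
$$

For $n\le t$, let $v_n(t)^\top$ be the $n$th row of $V_t$. Define the residual, score, and retention probability by

$$
e_n(t):=u_n-Y_tv_n(t),\qquad p_n(t):=\|v_n(t)\|_2^2+\frac{\|e_n(t)\|_2^2}{\Delta_t},
$$
$$
\pi_n(t):=\min\Big\{1,\ \frac rN+\min_{n\le t'\le t}p_n(t')\Big\}.
$$

We abbreviate $e_n=e_n(N)$, $\pi_n=\pi_n(N)$, and $\hat u_n=u_n-e_n$. All of these are deterministic functions of $U$.

**Lemma 3.1.** *Suppose that $\tau_{r+1}(U)\le\tau$. Then*

- (a) *$\sum_n\|e_n\|_2^2\le2N\tau^2$;*
- (b) *$\pi_n\ge r/N$, and $\|e_n\|_2^2\le(N\tau^2/r)\,\pi_n$ whenever $\pi_n<1$;*
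- (c) *$\sum_{n\le t}\pi_n(t)\le6r$ for every $t$.*

*Proof.* By induction, $Y_t=U_tV_t$ and $\|V_t\|_2\le1$. The matrix $G_tG_t^\top-Y_tY_t^\top$ vanishes if $\theta_{k+1}=0$. Otherwise it is $\theta_{k+1}$ times an orthogonal projector of rank $k+1$. Summing over steps shows that $D_t:=U_tU_t^\top-Y_tY_t^\top$ satisfies

$$0\preceq D_t\preceq\Delta_tI,\qquad \operatorname{tr}D_t=(k+1)\Delta_t .$$

Split $\operatorname{tr}D_N$ between the span of the leading $r$ left singular vectors of $U$ and its complement. Since $D_N\preceq UU^\top$, we obtain $(2r+1)\Delta_N\le r\Delta_N+N\tau^2$. Hence

$$\Delta_N\le N\tau^2/(r+1).\tag{3.2}$$

The residual matrix at time $t$ is $U_t(I-V_tV_t^\top)$, and $(I-V_tV_t^\top)^2\preceq I-V_tV_t^\top$. Therefore

$$\sum_{n\le t}\|e_n(t)\|_2^2\le\operatorname{tr}D_t=(k+1)\Delta_t.\tag{3.3}$$

Together with (3.2), this proves (a). Since $\|V_t\|_{\rm F}^2\le k$, it also gives $\sum_{n\le t}p_n(t)\le4r+1$, which proves (c).

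For (b), fix $t\ge n$ and let $G=[Y_t,u_{t+1},\dots,u_N]$. Composing the remaining updates gives a matrix $O$ with $\|O\|_2\le1$ such that

$$Y_N=GO,\qquad V_N=\operatorname{diag}(V_t,I)\,O.$$

Set $D=G-Y_NO^\top=G(I-OO^\top)$. The preceding argument, applied to steps $t+1,\dots,N$, yields

$$DD^\top\preceq GG^\top-Y_NY_N^\top\preceq(\Delta_N-\Delta_t)I .$$

Because $v_n(N)=O^\top(v_n(t),0)$, we have $e_n=e_n(t)+D\,(v_n(t),0)$. The Cauchy–Schwarz inequality now gives

$$\|e_n\|_2\le\|e_n(t)\|_2+\sqrt{\Delta_N-\Delta_t}\,\|v_n(t)\|_2\le\sqrt{\Delta_N\,p_n(t)} .$$

This also holds when $\Delta_t=0$, since then $e_n(t)=0$ by (3.3). Minimizing over $t$ and using (3.2) proves (b). ∎

### 3.2. Projections and snapshots

Let $q=\lceil rM/N\rceil$, and let $\Pi_1,\dots,\Pi_N\in\mathbb R^{q\times M}$ be independent CountSketch matrices [4]. That is, each column independently has a single random sign in a uniformly random row. Then $\mathbf E\,\Pi_n^\top\Pi_n=I$, and

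$$
\operatorname{Var}\langle v,\Pi_n^\top\Pi_ne\rangle=\frac1q\sum_{i<i'}\big(v[i]e[i']+v[i']e[i]\big)^2\le\frac2q\|v\|_2^2\|e\|_2^2.\tag{3.4}
$$

As in [15], random matrices are regenerated rather than stored.

**Algorithm 3.1** Compress the state during one solve.

```
Input:   control Z, rank parameter r
Output:  factors Y, V; projections Π_n u_n; snapshots (u_n, π_n) for n in I
Storage: O(r(M+N)) in expectation, apart from the control
1: I ← ∅
2: for t = 1 to N do
3:    compute u_t from (1.1), and update Y, V, Δ by (3.1)
4:    store Π_t u_t
5:    draw ξ_t uniformly from [0,1], store u_t, and add t to I
6:    for n in I do
7:       compute π_n(t)
8:       if ξ_n > π_n(t) then discard snapshot n and remove n from I
```

Since $\pi_n(t)$ is nonincreasing in $t$, snapshot $n$ is present after step $t$ exactly when $\xi_n\le\pi_n(t)$. The final indicators $\chi_n$ of the events $n\in I$ are therefore independent, with means $\pi_n$.

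*Storage and work.* The factors and projections occupy $\mathcal O(r(M+N))$ numbers. By Lemma 3.1(c), after each step we have $\mathbf E|I|\le6r$ and $\mathbf E\,2^{|I|}\le\exp(6r)\le2^{9r}$. Hence, with probability at least $1-\epsilon$, no more than $9r+\log_2(N/\epsilon)$ snapshots are ever carried between steps. A direct implementation takes $\mathcal O(r^2(M+N))$ expected operations per step, which is more than the sketch update in [15].

## 4. An unbiased gradient from the compressed state

We expand $J_n(u_n)$ about $\hat u_n$. The projections estimate the linear term, and the snapshots estimate the remainder

$$R_n:=J_n(u_n)-J_n(\hat u_n)-J_n'(\hat u_n)[e_n].$$

Specifically, set

$$
\tilde e_n:=\Pi_n^\top(\Pi_nu_n-\Pi_n\hat u_n),\qquad
\tilde J_n:=J_n(\hat u_n)+J_n'(\hat u_n)[\tilde e_n]+\frac{\chi_n}{\pi_n}R_n.\tag{4.1}
$$

Let $\tilde\mu_n$ and $\tilde g_n$ be the result of (2.1) with $\tilde J_n$ in place of $J_n(u_n)$. Applying $\tilde J_n$ to a vector takes at most two Jacobian products and one second-derivative product. The method needs no knowledge of $\tau$ or $H$.

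**Theorem 4.1.** *For every instance in $\mathfrak P(H)$ and every $\tau>0$ with $\tau_{r+1}(U)\le\tau$, we have $\mathbf E\,\tilde g=g$. Moreover, for every $n$,*

$$
\mathbf E\|\tilde g_n-g_n\|_2^2\le81\exp\Big(\frac{108\tau^2}r\Big)\,\frac{\tau^2}r\Big(\frac{4m}M+\min\Big\{8,\frac{H^2\tau^2}2\Big\}\Big).
$$

*In particular, the error is $\mathcal O(\mathcal E)$ when $\tau\le1$.*

*Proof.* The matrices

$$\Xi_n:=\tilde J_n-J_n(u_n)=J_n'(\hat u_n)[\tilde e_n-e_n]+(\chi_n/\pi_n-1)R_n$$

are independent, and each is a sum of two independent terms of mean zero. Fix a matrix $X$ and a vector $y$. Applying (3.4) and condition 2 of Assumption 1 to each row of $X$ gives

$$
\mathbf E\|X\Xi_ny\|_2^2\le\big(\kappa_n\|X\|_{\rm F}^2+\nu_n\|X\|_2^2\big)\|y\|_2^2,\tag{4.2}
$$

where $\kappa_n=2\|e_n\|_2^2/q$ and $\nu_n=(1/\pi_n-1)\|R_n\|_2^2$.

Taylor's theorem gives $\|R_n\|_2\le\min\{2\|e_n\|_2,H\|e_n\|_2^2/2\}$. Since $\nu_n=0$ when $\pi_n=1$, Lemma 3.1(b) implies

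$$\nu_n\le\|e_n\|_2^2\min\{4N/r,\ H^2N\tau^2/(4r)\}.$$

By Lemma 3.1(a) and $Nq\ge rM$,

$$
\delta^2\sum_n\kappa_n\le\frac{4\tau^2}{rM},\qquad
\delta^2\sum_n\nu_n\le\frac{\tau^2}r\min\Big\{8,\frac{H^2\tau^2}2\Big\}.\tag{4.3}
$$

Define $T_nv=A_n^\top(v+\delta J_n(u_n)(0,v))$, so that $\|T_n\|_2\le1+\delta$. Subtracting the two adjoint recursions gives

$$
\tilde\mu_n-\mu_n=\delta\sum_{j\ge n}T_n\cdots T_{j-1}A_j^\top\,\Xi_j\,(1,\tilde\mu_{j+1}).
$$

The products $T_n\cdots T_{j-1}A_j^\top$ are deterministic and have norm at most 3. The vector $\tilde\mu_{j+1}$ depends only on $\Xi_{j+1},\dots,\Xi_N$. The summands are therefore martingale differences in decreasing $j$, which proves unbiasedness. With $\zeta_n=\mathbf E\|(1,\tilde\mu_n)\|_2^2$, their orthogonality and (4.2) give

$$
\mathbf E\|X(\tilde\mu_n-\mu_n)\|_2^2\le9\delta^2\sum_{j\ge n}\big(\kappa_j\|X\|_{\rm F}^2+\nu_j\|X\|_2^2\big)\zeta_{j+1}.\tag{4.4}
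$$

Taking $X=I$ yields $\zeta_n\le9+9\delta^2\sum_{j\ge n}(M\kappa_j+\nu_j)\zeta_{j+1}$. By (4.3) and the discrete Gronwall inequality, $\zeta_n\le9\exp(108\tau^2/r)$. Finally, take $X=B_n^\top$ in (4.4), and use $\|B_n\|_{\rm F}^2\le m$ and (4.3). ∎

*Remark 4.2.* If $J_n$ is only 1-Lipschitz, replace $J_n'$ by zero in (4.1) and in $R_n$. Then $\|R_n\|_2\le\|e_n\|_2$, and the bound for $H=\infty$ holds with the same proof.

## 5. Lower bounds for state compression

We first collect some standard tools. We then treat the sketch of [15] and deterministic encoders, followed by arbitrary encoders.

### 5.1. Preliminaries

Let $\operatorname{Ent}$ denote Shannon entropy in bits.

**Lemma 5.1.** *Let $W$ be a discrete random variable.*

- (a) *If $X_1,\dots,X_D$ are independent uniform signs, then*
$$\sum_i\mathbf E\operatorname{Var}(X_i\mid W)\ge D-2\operatorname{Ent}(W).$$
- (b) *If $x_1,\dots,x_L$ are independent and uniform on a set of $K\ge2$ elements, then*
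$$\sum_j\mathbf E\max_x\mathbf P(x_j=x\mid W)\le\frac{\operatorname{Ent}(W)+L}{\log_2K}.$$

*Proof.* By independence, the mutual informations between $W$ and the individual variables sum to at most $\operatorname{Ent}(W)$. In (a), Pinsker's inequality bounds the $i$th of these below by $\frac12\mathbf E[\mathbf E(X_i\mid W)^2]$. In (b), Fano's inequality bounds the $j$th below by $\log_2K\cdot\mathbf E\max_x\mathbf P(x_j=x\mid W)-1$. ∎

*A packing.* For each $d$, there is a set $\mathcal C_d\subset\{\pm d^{-1/2}\}^d$ of at least $2^{d/8}$ unit vectors with mutual distances at least 1. Indeed, by Hoeffding's inequality a Hamming ball of radius $d/4$ contains at most a fraction $\exp(-d/8)$ of the cube, so greedy selection suffices.

Fix a smooth function $\eta$ that equals 1 on $(-\infty,1/32]$ and 0 on $[1/16,\infty)$.

**Lemma 5.2.** *There are absolute constants $c_0,C_1,C_2,\dots>0$ with the following property. Let $x$ range over finitely many points with mutual distances at least 1, and let $\Lambda_x$ be linear maps of norm at most 1. For $0<a\le1$ and $h=c_0\min\{a,Ha^2\}$, set*

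$$\Theta(u):=h\sum_x\eta\big(\|u/a-x\|_2^2\big)\,\Lambda_x(u-ax).\tag{5.1}$$

*Then $\Theta(ax)=0$ and $\Theta'(ax)=h\Lambda_x$. The $i$th derivative of $\Theta$ has operator norm at most $C_iha^{1-i}$. In particular, the first three derivatives are bounded by $1$, $1$, and $H$.*

*Proof.* The map $v\mapsto\eta(\|v\|_2^2)\Lambda_xv$ is supported in $\|v\|_2\le1/4$. By the product and chain rules, its $i$th derivative is bounded by a constant $C_i$ independent of the dimension. The summands of (5.1) are rescaled copies of such maps with disjoint supports. Take $c_0=1/\max\{C_1,C_2,C_3\}$. ∎

*Block instances.* In the rest of this section, $A_n=I$, $\phi_n=0$, $Z=0$, and $B_nz=Bz:=(z,0)$. Any trajectory can then be produced by setting $s_n=u_n-u_{n-1}$.

Choose $L$ disjoint blocks of $\ell$ steps among the indices $n>N/2$. On block $j$, the state is a constant $u^{(j)}$ and the cost is a fixed function $\psi^{(j)}$. Elsewhere both vanish. By (2.1),

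$$
g_n=\delta\ell\sum_{j=1}^LB^\top\nabla\psi^{(j)}(u^{(j)})\qquad\text{for all }n\le N/2.\tag{5.2}
$$

These are at least $N/3$ of the indices. A lower bound on the mean square error in (5.2) therefore gives one third of that bound in $\|\cdot\|_\delta^2$. Unless stated otherwise, $N\ge2L$ and $\ell=\lfloor N/(2L)\rfloor$, so that $\delta\ell\ge1/(4L)$.

### 5.2. Low-rank reconstruction and deterministic encoders

The reconstruction $\hat U$ in [15] has rank at most $2r+1$ and satisfies $\mathbf E\|U-\hat U\|_\delta\le\sqrt6\,\tau_{r+1}(U)$ [15, Theorem 3.4]. We use only these two facts about it.

**Proposition 5.3.** *Let $0<\tau\le1$. For each of the following methods, there is an instance in $\mathfrak P(0)$ with $\|U\|_\delta\le\tau$ on which the error is at least $c\tau$:*

- (a) *evaluation of (2.1) at $\hat U$, provided that $48(2r+1)\le\min\{M-1,N/2\}$;*
- (b) *any state-compression method of size $S$ with a deterministic encoder, provided that $S\ge M\ge C$ and $N\ge CS/M$.*

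*Proof.* (a) Let $L=48(2r+1)$. Take $u^{(j)}$ to be $\tau$ times the $(j+1)$st coordinate vector, and let $\psi^{(j)}(u)=u[1]\,u[j+1]$. The first component of (5.2) is $\|U\|_\delta^2/\tau\ge\tau/4$, and its estimate is $\langle U,\hat U\rangle_\delta/\tau$. Since $U$ has $L$ equal nonzero singular values,

$$
\mathbf E\langle U,\hat U\rangle_\delta\le\sqrt{\frac{2r+1}L}\,\|U\|_\delta\,\mathbf E\|\hat U\|_\delta\le\frac{1+\sqrt6}{\sqrt{48}}\|U\|_\delta^2\le\frac12\|U\|_\delta^2 .
$$

The bias in that component is therefore at least $\tau/8$.

(b) Let $L=\lceil64S/M\rceil$ and $K=|\mathcal C_{M-1}|\ge2^{M/16}$. Take $u^{(j)}=\tau(0,x_j)$ with $x_j\in\mathcal C_{M-1}$. Some codeword is shared by at least $K^L2^{-S}$ tuples $(x_j)$. At most $2^LK^{L/2}$ tuples differ from a given one in fewer than $L/2$ positions, and this number is smaller when $M>64$. Hence two tuples $(x_j)$ and $(x_j')$ with the same codeword differ in at least $L/2$ positions.

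Let $\psi^{(j)}(u)=u[1]\langle v_j,u\rangle$, where $v_j$ is the unit vector along $(0,x_j-x_j')$, or zero if $x_j=x_j'$. The decoder receives the same input on the two instances, while the first components of (5.2) differ by at least $\delta\ell\tau L/2\ge\tau/8$. ∎

### 5.3. Arbitrary encoders

The next result applies to nonlinear and randomized encoders and does not assume that the estimate is unbiased. Its instances satisfy $\tau_{r+1}(U)\le\|U\|_\delta\le\tau$ for every $r$.

**Theorem 5.4.** *Let $0<\tau\le1$, $H\in[0,\infty]$, $S\ge M\ge C$, and $N\ge CS/M$. For every state-compression method of size $S$, there is an instance in $\mathfrak P(H)$ with $\|U\|_\delta\le\tau$ on which the error is at least*

$$c\,\tau\Big(\sqrt{\frac mS}+\min\{1,H\tau\}\sqrt{\frac MS}\Big).$$

*If $N\ge CS/(M\tau^2)$, then the error is also at least $c\tau^2\sqrt{M/S}$ on an instance in $\mathfrak P(1)$ with $\|U\|_\delta\le\tau$ whose $i$th derivatives are bounded by $c_0C_i$ for all $i\ge1$.*

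*Proof.* It suffices to prove each term separately, on average over a random block instance. The costs will be independent of the trajectory. Let $W$ be the codeword. Kraft's inequality gives $\operatorname{Ent}(W\mid\omega)\le S$. We condition on $\omega$ without displaying it and average over it at the end. This is valid because the bounds in Lemma 5.1 are affine in the entropy. The mean square error of any estimate is at least the expected conditional variance given the decoder's input.

*The first term.* Set

$$m'=\min\{m,\lfloor M/2\rfloor\},\qquad p=\lfloor(M-m')/m'\rfloor,\qquad d=m'p,\qquad L=\lceil4S/d\rceil.$$

Then $m'\ge m/3$, $d\ge M/4$, and $4S\le Ld\le5S$. Label the $d$ coordinates that follow the first $m'$ by pairs $(l,i)$ with $l\le m'$ and $i\le p$. Let

$$u^{(j)}[l,i]=\tau d^{-1/2}X_{jli},\qquad \psi^{(j)}(u)=\sum_{l=1}^{m'}\sigma_{jl}\,u[l]\,u[l,i_{jl}],$$

and let all other coordinates of $u^{(j)}$ be zero. The $X_{jli}$ and $\sigma_{jl}$ are uniform signs, the $i_{jl}$ are uniform in $\{1,\dots,p\}$, and all are independent. Each Hessian has norm 1, so the instance lies in $\mathfrak P(0)$.

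For $l\le m'$, component $l$ of (5.2) equals

$$\delta\ell\,\tau d^{-1/2}\sum_j\sigma_{jl}X_{j,l,i_{jl}}.$$

In its conditional variance, averaging over $\sigma$ removes the covariances between different $j$. Next average over the indices and sum over $l$. By Lemma 5.1(a), the mean square error in (5.2) is at least

$$
\frac{(\delta\ell\tau)^2}{dp}\sum_{j,l,i}\mathbf E\operatorname{Var}(X_{jli}\mid W)\ge\frac{(\delta\ell\tau)^2L}{2p}\ge\frac{\tau^2m'}{32Ld}\ge\frac{\tau^2m}{480S}.
$$

*The second term.* Let $a\in[\tau,1]$ and $L=\lceil32S/M\rceil$, and suppose that $N\ge2La^2/\tau^2$. Use blocks of length

$$\ell=\Big\lfloor\frac{N\tau^2}{2La^2}\Big\rfloor\ge\frac{N\tau^2}{4La^2}.$$

Set $u^{(j)}=ax_j$, with the $x_j$ independent and uniform on $\mathcal C_M$. Then $\|U\|_\delta\le\tau$. Let $\psi^{(j)}$ be the function (5.1) with $x\in\mathcal C_M$ and $\Lambda_xv=\sigma_{jx}v[1]$, where the $\sigma_{jx}$ are independent uniform signs. By Lemma 5.2, the instance lies in $\mathfrak P(H)$.

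The first component of (5.2) is $\delta\ell h\sum_j\sigma_{j,x_j}$. Although the decoder knows all the signs, it must determine which of them were selected. Since $\sigma$ is independent of $(x_1,\dots,x_L,W)$, Lemma 5.1(b) gives, for $M\ge32$,

$$
\mathbf E\operatorname{Var}\Big(\sum_j\sigma_{j,x_j}\,\Big|\,W,\sigma\Big)=L-\sum_{j,x}\mathbf E\,\mathbf P(x_j=x\mid W)^2\ge L-\frac{8(S+L)}M\ge\frac L2 .
$$

The mean square error in (5.2) is therefore at least $\tau^4h^2/(32La^4)$. The choice $a=\tau$ gives the second term. The choice $a=H=1$ gives the last assertion. ∎

### 5.4. Comparing the bounds

Theorem 4.1 counts real numbers, whereas Theorem 5.4 counts bits. We now compare them in one model. Say that an instance has *word length $w$* if the entries of $U$ lie in $2^{-w}\mathbb Z\cap[-2^w,2^w]$.

**Corollary 5.5.** *Let $0<\tau\le1$, and let $w\ge\log_2(MN/\tau)$ be a positive integer. Consider the instances in $\mathfrak P(H)$ of word length $w$ with $\tau_{r+1}(U)\le\tau$. There is an absolute constant $C'$ such that the following hold for $S=C'wr(M+N)$.*

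- (a) *Some state-compression method of size $S$ has error at most $C\mathcal E$ on all of these instances.*
- (b) *If $Cwr\le N\le M$, then every state-compression method of size $S$ has error at least $c\,\mathcal E/\sqrt w$ on one of them.*

*Proof.* (a) In Algorithm 3.1, round each $\pi_n(t)$ up to a power of two. This at most doubles the expected number of snapshots. The snapshots, their indices and probabilities, and the vectors $\Pi_nu_n$ are then represented exactly with $\mathcal O(w)$ bits per number.

Since $\|V_N\|_2\le1$ and $\|Y_N\|_2\le2^w\sqrt{MN}$, the final factors can be rounded to $\mathcal O(w)$ bits per entry so that each $\hat u_n$ moves by at most $\tau$. The new squared residual is at most $2\|e_n\|_2^2+2\tau^2$. Because $\pi_n\ge r/N$, parts (a) and (b) of Lemma 3.1 remain true with $2\tau$ in place of $\tau$. The residuals and probabilities are still deterministic, so the proof of Theorem 4.1 applies.

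(b) In each of the two constructions for the first assertion of Theorem 5.4, all nonzero entries of $U$ have the same magnitude, which is at least $\tau/\sqrt M$. Decreasing $\tau$ by a factor of at most 2 makes this magnitude a power of two that is at least $2^{-w}$. Now apply those constructions, using $S\le2C'wrM$. ∎

*Remark 5.6.* Suppose that $\tau_{j+1}(U)\le j^{-\gamma}$ for all $j\ge1$, where $\gamma>0$. The rate in [15] is $r^{-\gamma}$. Theorem 4.1 gives $r^{-\gamma-1/2}$ for $H=\infty$, and $r^{-\gamma-1/2}\sqrt{m/M}+r^{-2\gamma-1/2}$ for $H=1$. In the range of Corollary 5.5(b), these rates are optimal up to powers of $w$. Indeed, the hard trajectories have rank at most $L=\mathcal O(wr)$, so they satisfy the decay condition when $\tau=L^{-\gamma}$.

## 6. A lower bound for two-sweep algorithms

An algorithm that evaluates the costs during the forward sweep solves the instances of section 5 easily. We now construct instances in which neither sweep has enough information. The forward sweep sees the Jacobians but does not know which entries the adjoint will need. The backward sweep knows which entries it needs, but not where to evaluate them.

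**Theorem 6.1.** *Let $0<\tau\le1$, $H\in[0,\infty]$, and $m\ge M/3$. Suppose that*

$$C\le M\le S\le cM^2,\qquad N\ge CS/M,\qquad NQ\le2^{M/100}.$$

*For every two-sweep algorithm with parameters $S$ and $Q$, there is an instance in $\mathfrak P(H)$ with $\|U\|_\delta\le\tau$ on which the error is at least*

$$c\,\tau\min\{1,H\tau\}\sqrt{M/S}.$$

*The same lower bound holds for the root-mean-square error in the single vector $g_1$.*

*Proof.* Let $d=\lfloor M/3\rfloor$ and $L=\lceil144S/d\rceil$. The hypotheses ensure that $L\le d$ and $N\ge16L$. Write $u=(y^0,y^1,y^2)$ with parts in $\mathbb R^d$, leaving any remaining coordinates at zero. Let $b_1,\dots,b_d$ be the coordinate vectors of $\mathbb R^d$, with indices read modulo $d$.

*Step 1: The instances.* Take $Z=0$, and let $B_n$ copy the first $d$ controls into $y^1$. Draw the following independently and uniformly:

- points $x_1,\dots,x_L\in\mathcal C_d$;
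- vectors $\sigma_{jx}\in\{\pm1\}^d$, for $j\le L$ and $x\in\mathcal C_d$;
- an index $i\in\{1,\dots,d\}$.

Define signed permutation matrices by $P_{jx}^\top b_l=\sigma_{jx}[l]\,b_{l+j}$. Place $L$ blocks, in increasing order, in $N/3<n\le2N/3$. Each consists of one *loading step* followed by $\ell=\lfloor N/(4L)\rfloor-1\ge N/(8L)$ *active steps*. Set $A_n=I$, $s_n=0$, and $\Phi_n=0$, with three exceptions.

- At the loading step of block $j$, $A_n$ sets $y^0$ to zero and preserves the other coordinates, and $s_n=(\tau x_j,0,0)$.
- At the active steps of block $j$, $\phi_n$ is the function (5.1) with $a=\tau$, points $(x,0,0)$ for $x\in\mathcal C_d$, and $\Lambda_x(y^0,y^1,y^2)=(0,0,P_{jx}y^1)$.
- For $n>2N/3$, the cost is $\psi_n(u)=y^2[i]$.

The state equals $(\tau x_j,0,0)$ throughout block $j$ and always has norm at most $\tau$. By Lemma 5.2, the instance lies in $\mathfrak P(H)$.

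Put $X_j=\sigma_{j,x_j}$. For $n\le2N/3+1$, the $y^2$ part of $\mu_n$ equals $\beta b_i$, where $\beta\ge1/3$ is the fraction of indices exceeding $2N/3$. Each active step of block $j$ adds $\delta h\beta P_{j,x_j}^\top b_i$ to the $y^1$ part. Hence the first $d$ components of $g_n$ are

$$
\beta\,\delta\ell\,h\sum_{j=1}^LX_j[i]\,b_{i+j}\qquad\text{for }n\le N/3.\tag{6.1}
$$

It suffices to bound the average error for each fixed $\omega$, so we assume that the algorithm is deterministic.

*Step 2: The backward sweep locates few of the states.* For $f\in\{0,1\}^S$ and $i'\le d$, let $\operatorname{run}(f,i')$ be the execution that starts at the first visit to an index $n>2N/3$, with memory $f$ and with $i'$ in place of $i$. Let $f^*$ be the actual memory at that moment. It does not depend on $i$.

An evaluation at an active step of block $j$ involves at most one of the vectors $\sigma_{jx}$, because the bumps have disjoint supports. Call it a *hit* if its point lies in the support of the bump indexed by $x_j$. Let $\Gamma(f)$ be the set of blocks that are hit in at least one of $\operatorname{run}(f,1),\dots,\operatorname{run}(f,d)$. Taking this union makes $\Gamma(f^*)$ independent of $i$.

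Fix $f$. These runs visit the active steps of block $j$ before the loading steps of blocks $1,\dots,j$. Their evaluation points in block $j$ are therefore determined by $\sigma$ and $x_{j+1},\dots,x_L$. For $M\ge C$, it follows that

$$\mathbf P\big(j\in\Gamma(f)\mid\sigma,x_{j+1},\dots,x_L\big)\le dNQ\,2^{-d/8}\le2^{-d/16}.$$

The event $j\in\Gamma(f)$ is determined by $\sigma$ and $x_j,\dots,x_L$. Thus any fixed set of $t$ blocks lies in $\Gamma(f)$ with probability at most $2^{-td/16}$. A union bound over these sets and over $f$ gives

$$\mathbf P(|\Gamma(f^*)|\ge t)\le2^{S+L-td/16},\qquad\text{and hence}\qquad \mathbf E|\Gamma(f^*)|\le\frac{16(S+L)}d+2 .$$

*Step 3: Reduction to one short message.* Define

$$W:=\big(f^*,\ \Gamma(f^*),\ (X_j)_{j\in\Gamma(f^*)}\big).$$

Since $L\le d\le S$,

$$\operatorname{Ent}(W)\le S+L+d\,\mathbf E|\Gamma(f^*)|\le17(S+L)+2d\le36S\le Ld/4 .$$

Let $\mathcal D$ consist of all the $x_j$ and all the $\sigma_{jx}$ with $x\ne x_j$. Given $\mathcal D$, the $Ld$ signs $X_j[l]$ are independent and uniform. The index $i$ is independent of $(X,\mathcal D,W)$.

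The actual continuation is $\operatorname{run}(f^*,i)$. It can be simulated from $(\mathcal D,W,i)$, because it needs $X_j$ only when it hits block $j$. Every $\tilde g_n$ is therefore a function of $(\mathcal D,W,i)$.

The vectors $b_{i+j}$ in (6.1) are distinct because $L\le d$. Applying Lemma 5.1(a) conditionally on $\mathcal D$, we obtain, for $n\le N/3$,

$$
\mathbf E\|\tilde g_n-g_n\|_2^2\ge\frac{(\beta\delta\ell h)^2}d\sum_{j,l}\mathbf E\operatorname{Var}(X_j[l]\mid\mathcal D,W)\ge(\beta\delta\ell h)^2\frac L2\ge\frac{h^2}{1152L}.
$$

Since $h=c_0\tau\min\{1,H\tau\}$ and $L=\mathcal O(S/M)$, both assertions follow. ∎

*Remark 6.2.* The statement about $g_1$ shows that the bound does not come from the size of the output. It applies equally when only the initial control is optimized.

*Remark 6.3.* The method of sections 3 and 4 makes one sweep in each direction. For $m\ge M/3$, $H\tau\ge1$, and $\log N\le r\le N\le M$, it carries $\mathcal O(rM)$ numbers with high probability and has error $\mathcal O(\tau/\sqrt r)$. Within its parameter range, Theorem 6.1 gives $\Omega(\tau/\sqrt{wr})$ for that many $w$-bit words. This comparison charges one word per number, and we have not analyzed rounding errors inside the sweeps. For few controls or small $H\tau$, the optimal error of general two-sweep algorithms remains open. None of our lower bounds applies to methods that solve the state equation again.
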